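# Uniformity Testing on Unknown Networks: Finding an Almost Optimal Comparison Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodes of a CONGEST network hold independent samples from an unknown distribution over $[n]$, and must decide whether it is uniform or $\epsilon$-far from uniform. The time this takes depends on the topology, which the nodes do not know.

We give one algorithm that competes with all protocols, on all connected networks with at most $n$ nodes and at most $n$ samples. Suppose that some protocol, possibly tailored to the network, tests at distance $\epsilon/C_*$ in $T$ rounds, where $C_*$ is a constant. Then our algorithm tests at distance $\epsilon$ in $(T+D)\cdot 2^{O(\log^{3/4}n)}$ rounds with high probability, where $D$ is the diameter. It finds a comparison graph made of disjoint cliques, and counts collisions on a random part of the domain.

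The main step is a structural theorem. In $T\cdot n^{o(1)}$ rounds, an unknown network can build an overlay in which any fixed $T$-hop flow shortens to $n^{o(1)}$ hops, with $n^{o(1)}$ overhead in congestion. The theorem also solves part-wise aggregation on an unknown $k$-node network in $(Q+D)\cdot k^{o(1)}$ rounds, where $Q$ is the best shortcut quality. The best previous bound we know of has a higher polynomial dependence on $Q$.

## 1 Introduction

Consider sensors that each take a measurement and together check that the measurements follow the expected distribution. A single sample says nothing about uniformity. The evidence lies in coincidences between samples, and the links of the network limit which coincidences can be noticed. We ask whether a network can find out, by itself and quickly, how to notice as many as possible.

**Uniformity testing.** A single processor needs $\Theta(\sqrt n/\epsilon^2)$ samples to distinguish the uniform distribution on $[n]$ from distributions that are $\epsilon$-far in $\ell_1$ [Pan08, VV17]. Counting equal pairs of samples [GR00] achieves this bound [DGPP16]. In a CONGEST network with $k$ nodes, one sample per node and enough samples overall, Fischer, Meir and Oshman [FMO18] test in $O(D+n/(k\epsilon^4))$ rounds.

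**Comparison graphs.** Meir [Mei21] describes a collision tester by the graph of sample pairs that it compares. He shows that a network can check in $O(D)$ rounds whether its own links satisfy his conditions for a good comparison graph. If they do, it can test in $O(D)$ rounds. He proposes searching among the powers of the network for further good graphs. He also raises the possibility that collision testers are optimal in the models he studies.

We carry out such a search, over a family of comparison graphs rich enough to compete with every tester. The difficulty is that the search must take almost no longer than the best test itself.

### 1.1 Examples of networks

The following informal examples use constant $\epsilon$ and $k=\Theta(\sqrt n)$ nodes, with one sample each.

**A binary tree.** In $T$ rounds, about $kT$ pairs can be compared, up to logarithms. Roughly $k$ rounds are needed, although the diameter is logarithmic.

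**A bounded-degree expander.** There are too few links for the one-hop test of [Mei21], and [FMO18] takes $\Theta(k)$ rounds. But sorting by value compares all pairs, and expander routing does this in $k^{o(1)}$ rounds.

**A stretched expander.** Replace each link of a smaller expander by a path of length $t=k^{0.9}$. Now all pairs can be compared in about $t$ rounds. A search that takes even $t^2$ rounds is slower than collecting all the samples at one node.

A general network mixes these behaviors, and its most useful region may contain a vanishing fraction of its nodes.

### 1.2 Models and Results

**Testing on an unknown network.** Our main result is the following.

**Theorem 1.** *There are a constant integer $C_*$ and a randomized CONGEST algorithm, given only $n$ and $\epsilon\in(0,1]$, with the following property. Let $G$ be a connected network with $k\le n$ nodes and diameter $D$, holding $N\le n$ samples in an arbitrary placement. Suppose that some $T$-round protocol is an $(\epsilon/C_*)$-uniformity tester for this network and placement. Then the algorithm is an $\epsilon$-uniformity tester, and with high probability it stops within*
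$$(T+D)\cdot 2^{O(\log^{3/4}n)}$$
*rounds.*

*For $\epsilon\le1/30$, the same conclusion holds against $T$-round $\epsilon$-testers, provided the algorithm gets $C_*^2$ times as many samples at each node and $C_*^2N\le n$.*

The competing protocol may know the topology, use shared randomness and encode its messages arbitrarily. Our tester uses the disjoint cliques graph of [Mei21] with two changes: it looks only at a random subdomain, and it centers the collision count.

**Other global problems.** Corollary 8 applies the same construction to part-wise aggregation. Through known reductions and lower bounds, it gives a minimum spanning tree algorithm that is within a factor $k^{o(1)}$ of optimal on every unknown network.

### 1.3 Related Work

Uniformity testing under communication or memory constraints is studied in [FMO18, DGKR19, ACT20, Mei21, CY24, LL25]. Random subdomains appear in [DGKR19, ACT20]. Topology-dependent round bounds for other functions appear in [CLLR17].

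Haeupler, Wajc and Zuzic [HWZ21] give universally optimal algorithms for several graph problems when the topology is known. For unknown topologies, the closest work is by Haeupler, Räcke and Ghaffari [HRG22]. They introduce hop-constrained expander decompositions and construct shortcuts in $\mathrm{poly}(Q)\,k^{o(1)}$ rounds. This is almost optimal when $Q=k^{o(1)}$. We need a linear dependence.

Our overlay is a distributed version of the low-step flow emulators of Haeupler, Hershkowitz, Li, Roeyskoe and Saranurak [HHLRS24], with a guarantee for each fixed demand. The idea of stacking emulators across length scales is theirs. We give a self-contained construction in CONGEST. It uses the cut-matching game [KRV09] with deletions [RST14], and packs short walks by counting them [LPP15, HHS23]. Length-constrained decompositions were built from cut-matching games in [HHT24].

Our lower bound uses the perturbations of [Pan08], spreading metrics [ENRS00] and moving cuts [HWZ20]. Its two-party step is a sparse analogue of the level-one Fourier bound of [GSTW23], proved here by a second-moment argument.

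## 2 Preliminaries

An *$\epsilon$-uniformity tester* receives independent samples $X_1,\dots,X_N$ from a distribution $P$. It accepts with probability at least $3/4$ if $P=U_n$, and rejects with probability at least $3/4$ if $\|P-U_n\|_1\ge\epsilon$. Throughout,
$$L=\lceil C_0\log n\rceil,\qquad \beta=2^{\lceil\sqrt{\log n}\rceil},\qquad H=2^{\lceil\log^{3/4}n\rceil},$$
where $C_0$ is a large constant.

We assume that $n$ is large, since otherwise the samples can be collected at one node. In particular, $\beta$ exceeds each fixed power of $L$ that we use. "With high probability" (w.h.p.) means with probability $1-n^{-c}$, where $c$ can be made any constant. All our union bounds are over polynomially many such events.

The following notion measures how many comparisons a network can afford.

**Definition (plan).** A *gathering* $g$ consists of a set $C_g$ of samples and, for each of them, a path of at most $TL^2$ links from its holder to a common node. Let $\mathrm{load}_g(e)$ count the paths through link $e$. A *$T$-plan* assigns weights $w_g\ge0$ to gatherings so that
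$$\sum_{g:\,i\in C_g}w_g\le1\ \text{ for every sample }i,\qquad \sum_g w_g\,\mathrm{load}_g(e)\le TL^6\ \text{ for every link }e.$$
Its *value* is $\sum_g w_g|C_g|^2$.

One can think of $w_g$ as the fraction of the domain on which the clique $C_g$ is compared. Plans appear only in the analysis.

### 2.1 Models of Computation

**The CONGEST model.** In each synchronous round, each link carries $O(\log n)$ bits in each direction. We take $C_0$ large enough that a message has entropy at most $L$. Nodes have distinct $O(\log n)$-bit names, and a designated node outputs the answer.

**Overlays.** An *overlay* is a multigraph whose vertices are hosted by nodes and whose edges are realized by walks in the network. Each node on a walk knows how to forward along it. The *dilation* is the maximum length of a walk. The *congestion* is the maximum total number of traversals of a link. When an overlay is built on another overlay, these parameters multiply.

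**Demands.** A *demand* assigns nonnegative amounts to pairs of vertices, or to pairs of items held by vertices. It is *$(c,t)$-routable* if it has a fractional routing on paths of at most $t$ edges, with at most $c$ flow on each edge. Taking a basic solution, we may assume that the routing uses polynomially many paths.

**Routers.** A *router* is an overlay of maximum degree at most $3L$ in which each set $X$ of at most half the vertices has at least $|X|$ outgoing edges.

### 2.2 Standard Tools

The graphs in these facts have $\mathrm{poly}(n)$ size.

**Fact A (random delays [LMR94]).** On an overlay of congestion $c$ and dilation $d$, one round of $s$ parallel CONGEST executions can be simulated w.h.p. in $O((sc+d)L)$ rounds.

**Fact B (random shifts [MPX13]).** Let edge lengths be at least 1, and let $1\le\Delta\le n^2$. There is a random partition of the vertices in which every part has a spanning tree of weighted depth at most $\Delta$. Any given ball of radius $r\ge1$ is split with probability at most $rL/\Delta$. For integer lengths, the partition can be computed in $\mathrm{poly}(\Delta,L)$ rounds.

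**Fact C (routers).**

1. A demand in which each vertex of a router is an endpoint of at most $c$ units is $(cL^{O(1)},L^{O(1)})$-routable [LR99].
2. Suppose each vertex holds at most $s$ key–value pairs. The sum, minimum or XOR of the values of each key can be delivered to all its holders, w.h.p., by $O(s)$ parallel executions of an $H$-round algorithm on the router.

For the second item, a router has mixing time $L^{O(1)}$, so [GKS17] routes any permutation in $2^{O(\sqrt{\log n\log\log n})}$ rounds. Number the vertices, sort by key using a sorting network, and aggregate by doubling, as in [SV19]. This takes $L^{O(1)}$ successive permutations, each carrying $O(s)$ messages per vertex.

## 3 Results

Our algorithms rest on the following structural theorem.

**Theorem 2.** *Let $G$ have at most $n$ nodes, and let $1\le T\le n^2$. In $T\cdot H^{O(1)}$ rounds, without knowing $G$, the nodes can w.h.p. build an overlay $\Gamma$ on the same nodes, with congestion $H^{O(1)}$ and dilation $T\cdot H^{O(1)}$. Every demand that is fixed in advance and $(c,T)$-routable in $G$ is w.h.p. $(cH^{O(1)},H^{O(1)})$-routable in $\Gamma$.*

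Its proof iterates the next lemma, which we also use directly. A *terminal* is a named object hosted by a vertex. A vertex may host many terminals.

**Lemma 3.** *Let $\Gamma$ be a multigraph with at most $n$ vertices and $n^3$ edges. Let $A$ be a set of at most $n^3$ terminals, and let $1\le h\le n$. In $(h\beta)^{O(1)}$ rounds of $\Gamma$, one can compute edge weights $y\ge0$, a set of discarded terminals, and $L$ layers of routers on the terminals. Routers in one layer are disjoint, and w.h.p.:*

1. *Both $\sum_e y_e$ and the number of discarded terminals are at most $|A|/\beta$.*
2. *Together, the routers have congestion at most $\beta^{10}$ and dilation at most $h\beta^5$ in $\Gamma$.*
3. *Each terminal has a home router. It contains every undiscarded terminal reachable from that terminal by a walk with at most $h$ edges and $y$-weight at most 1.*

The running time here is polynomial in $h$. What makes iteration possible is that the congestion bound does not depend on $h$, and the dilation is linear in $h$.

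The last ingredient says that any tester implies a good plan.

**Theorem 4.** *Let $k,N\le n$, $\epsilon\le1/30$ and $\max(1,D)\le T\le2n$. If a $T$-round $\epsilon$-uniformity tester exists, then there is a $T$-plan of value $\Omega(n/\epsilon^4)$.*

We prove Theorem 2 and Lemma 3 in Section 4, and Theorem 4 in Section 5.

### 3.1 Bundles

Fix a guess $T\ge\max(1,D)$ with $T=O(n)$, and build $\Gamma$ by Theorem 2 with hop bound $2TL^2$. Choose $\gamma=H^{O(1)}$ large enough, and put $\tau=T\gamma$. Then any fixed $(32TL^6,2TL^2)$-routable demand in $G$ is w.h.p. $(\tau,\gamma)$-routable in $\Gamma$.

Applying this to a tiny all-pairs demand shows that $\Gamma$ has diameter at most $\gamma$. By Fact A, a round of $O(\tau)$ parallel executions on $\Gamma$ costs $T\cdot H^{O(1)}$ rounds of $G$. The same holds on the routers built below.

**Lemma 5.** *Let $U$ be a set of at most $n$ items held by nodes, and let $b\ge1$ be an integer. In $H^{O(1)}$ rounds of $\Gamma$, the nodes can split $U$ into bundles of at most $b$ items. Each bundle has a leader and a connecting tree of diameter at most $2\gamma$, and each edge lies in at most two trees. The nodes also mark some bundles as spoiled, and build routers on the leaders as in Lemma 3.*

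*Call a pair $(i,i')$ of items in unspoiled bundles* missed *if the leader of $i'$ is outside the home router of the leader of $i$. Then w.h.p.:*

1. *Spoiled bundles contain at most $14|U|/\beta$ items.*
2. *Every $(\tau,\gamma)$-routable demand puts at most $6\tau|U|/(b\beta)$ on missed pairs.*

*Proof.* Number the items in depth-first order along a BFS tree of $\Gamma$, using subtree counts. Bundles are consecutive blocks of $b$ items, with the subtrees that they span. The leader is a terminal at the holder of the first item. If there is one bundle, use a one-vertex router.

Otherwise there are $|A|\le2|U|/b$ leaders, and we apply Lemma 3 with $h=5\gamma$. Spoil a bundle if its leader is discarded or its tree has $y$-weight above $1/3$. This spoils at most $7|A|/\beta$ bundles, which proves the first item.

Suppose two unspoiled items are joined by a path of at most $\gamma$ edges and weight at most $1/3$. Their leaders are then joined by a walk of at most $5\gamma$ edges and weight at most 1, so the pair is not missed. Hence all flow between missed pairs uses paths of weight above $1/3$. Its amount is at most $3\tau\sum_e y_e\le6\tau|U|/(b\beta)$. ∎

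### 3.2 Finding the Comparison Graph

Let $\Lambda_0=Kn/\epsilon^4$ for a large constant $K$. We look for a rate $\theta\le1$ and disjoint sets of samples, called *cliques*, with
$$\theta\sum_C|C|^2\ge\Lambda_0.\tag{1}$$
Each clique must be a union of bundles whose leaders lie in one router, and these bundles must have at most $\lceil\tau/\theta\rceil$ samples each. The search never looks at sample values.

Initially no sample is *committed*. Go through the powers of two $q\le N$ in decreasing order. For each $q$, let $U$ be the set of uncommitted samples, and repeat the following pass while $U$ is nonempty.

1. Set $\theta=\min\{1,\,4L\Lambda_0/(q|U|)\}$. Set $q'=q$ if $\theta=1$, and $q'=q/L$ otherwise.
2. Apply Lemma 5 to $U$ with $b=\lceil\tau/\theta\rceil$.
3. Go through the layers in order. If the unspoiled, untaken bundles of a router contain at least $q'$ samples, the router takes them as a clique. Let $Z$ be the set of samples in unspoiled bundles that remain untaken.
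4. If $\theta=1$, commit the cliques and move to the next $q$. Otherwise, if the cliques cover at least $|U|/4$ samples, stop and return them with rate $\theta$. If they cover fewer, replace $U$ by $U\setminus Z$.

At the end, return the committed cliques with rate 1 if they satisfy (1), and fail otherwise.

Cliques returned in step 4 satisfy (1), since $\theta\cdot(q/L)\cdot|U|/4=\Lambda_0$. Each repeated pass at least halves $U$, so there are at most $L$ passes for each $q$. The search therefore takes $T\cdot H^{O(1)}$ rounds.

**Lemma 6.** *If some $T$-plan has value at least $41\Lambda_0$, the search succeeds w.h.p.*

*Proof.* Fix the plan before any coins are tossed. Let $\mathcal G_q$ be the set of gatherings with $8q\le|C_g|<16q$. For each $g\in\mathcal G_q$, put demand $w_g/q$ on every ordered pair in $C_g$. Routing through the common nodes shows that this demand is $(32TL^6,2TL^2)$-routable in $G$. So w.h.p. it is $(\tau,\gamma)$-routable in $\Gamma$.

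Suppose the search fails, and consider a pass at scale $q$. Every router has fewer than $q'$ samples of $Z$ in its bundles. Thus $C_g\cap Z$ contains at least $(|C_g\cap Z|-q')_+^2$ missed pairs. By Lemma 5,
$$\sum_{g\in\mathcal G_q}w_g\,(|C_g\cap Z|-q')_+^2\le\frac{6q\theta|U|}{\beta}\le\frac{24L\Lambda_0}{\beta}.\tag{2}$$

A sample that is uncommitted after scale $q$ lies in one of two sets. The first is the union $Z^*$ of the sets $Z$ at this scale. The second is the set $S^*$ of samples spoiled in the pass with $\theta=1$, if there was one. In that pass $|U|\le4L\Lambda_0/q$, so $|S^*|\le56L\Lambda_0/(q\beta)$. We split $\mathcal G_q$ into three types.

*Type 1: $|C_g\cap Z^*|\ge3q$.* The thresholds $q'$ of the passes sum to at most $2q$. By Cauchy–Schwarz, the squares in (2) for this $g$ sum over the passes to at least $q^2/L$. These gatherings thus have total value $O(L^3\Lambda_0/\beta)$.

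*Type 2: $|C_g\cap S^*|\ge q$.* Each sample has total weight at most 1, so these gatherings have total weight at most $|S^*|/q$. Their value is $O(L\Lambda_0/\beta)$.

*Type 3: the rest.* At least half of $C_g$ is committed to cliques of size at least $q>|C_g|/16$. Let $s(i)$ be the size of the committed clique of sample $i$, or 0 if there is none. Then $|C_g|^2\le32\sum_{i\in C_g}s(i)$.

Over all scales, the first two types contribute less than $\Lambda_0$. The third contributes at most $32\sum_i s(i)=32\sum_C|C|^2<32\Lambda_0$. Gatherings with fewer than 8 samples contribute at most $8N\le8\Lambda_0$. So the plan has value below $41\Lambda_0$, a contradiction. ∎

### 3.3 Counting Collisions

**Lemma 7.** *After a successful search, the network can test uniformity at distance $\epsilon$, with error at most $1/5$, in $T\cdot H^{O(1)}$ rounds.*

*Proof.* Round $\theta$ up to a power of two. Broadcast an $O(\log n)$-bit seed for a set $S\subseteq[n]$ that contains each element with probability $\theta$, pairwise independently. Reject if some bundle has more than $50\tau$ samples in $S$. Otherwise move these samples to the leaders, and use Fact C to count each value within each clique. One sum over a BFS tree then gives
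$$Y=\sum_C\ \sum_{i\ne j\in C}\ \sum_{v\in S}\Big(\mathbf 1_{X_i=v}-\frac1n\Big)\Big(\mathbf 1_{X_j=v}-\frac1n\Big).$$
Put $a=\sum_C|C|(|C|-1)$ and $s=\theta a/n$. Reject if $Y\ge s\epsilon^2/16$, and accept otherwise.

By (1) and $N\le n$, we have $s\ge K/(2\epsilon^4)$ and $\theta n\ge K/\epsilon^4$. Hence $|S|\le2\theta n$ except with probability $1/K$. Given this, under $U_n$ each bundle has at most $8\tau$ samples in $S$ in expectation, so w.h.p. no bundle overflows.

Write $\delta_v=P_v-1/n$. For fixed $S$, the mean of $Y$ is $M=a\sum_{v\in S}\delta_v^2$. Splitting $Y-M$ into its orthogonal linear and quadratic parts gives
$$\operatorname{Var}Y\le4\sum_C|C|(|C|-1)^2\sum_{v\in S}\delta_v^2P_v+2a\sum_{v\in S}P_v^2\le8s+8M+4M^{3/2}.$$
Here we used $P_v\le1/n+|\delta_v|$, $|C|\le n$ and $(|C|-1)|\delta_v|\le\sqrt M$.

Under $U_n$ we have $M=0$. If $P$ is $\epsilon$-far, the numbers $d_v=(1/n-P_v)_+$ are at most $1/n$ and sum to at least $\epsilon/2$. Thus $\sum_v d_v^2\ge\epsilon^2/(4n)$. Chebyshev's inequality gives $\sum_{v\in S}d_v^2\ge\theta\epsilon^2/(8n)$, except with probability $16/(\theta n\epsilon^2)$. In that case $M\ge s\epsilon^2/8$.

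In both cases, Chebyshev's inequality for $Y$ bounds the error by $O(K^{-1/2})$. ∎

*Proof of Theorem 1.* Estimate $D$ from above within a factor of two using a BFS tree. Run the search with doubling guesses starting from this estimate, and apply Lemma 7 at the first success. Give up once the guess exceeds $4n$.

We may assume the competing protocol has at most $2n$ rounds, since one node can collect all the samples in that time. By Theorem 4, every guess of at least $\max(T,D,1)$ admits a plan of value $\Omega(C_*^4n/\epsilon^4)$. For large $C_*$ this exceeds $41\Lambda_0$, and Lemma 6 applies.

For the second statement, apply Theorem 4 at distance $\epsilon$, and replace every sample in the plan by $C_*^2$ samples. This gives a $C_*^2\max(T,D,1)$-plan whose value is larger by a factor $C_*^4$. ∎

### 3.4 Part-Wise Aggregation

In this problem the nodes are divided into disjoint connected parts. Each node knows the name of its part and holds an $O(\log k)$-bit number. It must learn the minimum, or the sum, over its part. A *shortcut of quality $Q$* gives each part a tree of $G$ that contains it and has diameter at most $Q$, with each link in at most $Q$ trees. This is the notion of [GH16], up to constants.

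**Corollary 8.** *On an unknown connected $k$-node network, part-wise aggregation can be solved w.h.p. in $(Q+D)\cdot2^{O(\log^{3/4}k)}$ rounds, where $Q$ is the best shortcut quality for the given parts.*

*Proof.* Take $n=k$ and guess $T\ge Q+D$ by doubling. Each node starts with a token, and tokens of one part will be merged. Give each link inside a part a random $L$-bit label. A token carries the XOR, over the nodes it represents, of their incident labels. Since parts are connected, w.h.p. this XOR is zero exactly when the token represents its whole part. Such a token retires.

Suppose $p$ tokens remain. In each shortcut tree, all but at most one of the part's tokens can be paired along edge-disjoint paths. This gives a $(Q,Q)$-routable demand of at least $p/3$ pairs. Build $\Gamma$ with fresh coins, and apply Lemma 5 with $b=\tau$. At least $p/4$ of the pairs are neither spoiled nor missed.

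Go through the layers. In each router, use Fact C to merge all tokens of a part into one of them. Each of those $p/4$ pairs loses at least one token. Return the surviving tokens to their nodes.

After $O(\log k)$ such phases all tokens have retired, which can be checked over a BFS tree. Reversing the merges delivers the answers. ∎

Let $\mathrm{SQ}(G)$ be the worst value of $Q$ over all choices of parts. Computing a minimum spanning tree reduces to polylogarithmically many aggregations [GH16]. It requires $\mathrm{SQ}(G)/\mathrm{polylog}\,k$ rounds on every $G$, even when $G$ is known [HWZ21]. Since $\mathrm{SQ}(G)\ge D$, Corollary 8 matches this bound up to a factor $k^{o(1)}$.

## 4 Proof of the Structural Theorem

### 4.1 Proof of Lemma 3

Set $\Delta=h\beta^4$ and $\kappa=\beta^9$. A *cluster* is an induced subgraph of $\Gamma$ with a spanning tree of depth at most $\Delta$. Disjoint clusters can work in parallel. We first show how a cluster matches two sets of terminals, or pushes them apart.

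**Lemma 9.** *Let a cluster contain $m$ source terminals and $m$ sink terminals. In $(h\beta)^{O(1)}$ rounds it can w.h.p. find a partial matching and integer lengths $\ell_e\ge1$ such that:*

1. *Matched pairs are joined by paths of at most $2\Delta$ edges, with congestion at most $\kappa L$.*
2. *Inside the cluster, unmatched sources are at $\ell$-distance more than $2\Delta$ from unmatched sinks.*
3. *$\sum_e(\ell_e-1)\le4\Delta m/\kappa$.*

*Proof.* Keep weights $w_e$, initially 1, and put $\ell_e=\lfloor w_e\rfloor$. Work in phases. In each phase, find a maximal family of walks of $\ell$-length at most $2\Delta$ from unmatched sources to unmatched sinks, no two sharing an edge or a terminal. Match their endpoints, multiply the weight of each used edge by $1+1/\kappa$, and erase loops from the walks.

An edge is used only while $\ell_e\le2\Delta$, hence at most $\kappa L$ times. Each walk adds at most $4\Delta/\kappa$ to the total weight. This proves items 1 and 3. A short path whose endpoints stay unmatched has one of its edges used in every phase. So item 2 holds after $2\Delta\kappa L+1$ phases.

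It remains to find a maximal family. Call edges and terminals *resources*. A short source–sink walk is *live* if all its resources are still free, and it visits resources at most $r=2\Delta+2$ times. Dynamic programming over lengths computes, for every resource $x$, the total number $\nu_x$ of visits to $x$ by live walks. These numbers have $O(\Delta L)$ bits. The same tables let a token follow a uniformly random live walk from its source.

Suppose all $\nu_x\le M$. Each source $x$ launches a token with probability $\nu_x/(2rM)$. A resource goes to the first token that requests it, with ties broken arbitrarily. Tokens that obtain their whole walk are kept, and the others release their resources.

Each live walk is tried with probability $1/(2rM)$. Given that it is tried, the walks of other sources meet it with probability at most $1/2$. A resource with $\nu_x\ge M/2$ lies on at least $M/(2r)$ live walks, so it gets used with probability at least $1/(8r^2)$. After $O(r^2L)$ attempts, recomputing the counts each time, we can therefore halve $M$. After $O(\Delta L)$ halvings no live walk remains. ∎

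**Lemma 10.** *In $(h\beta)^{O(1)}$ rounds, a cluster with $a\ge1$ terminals w.h.p. reaches one of two outcomes.*

- **Success:** *a router on all but $3L^2a/\beta^2$ of its terminals, with congestion $O(\kappa L^4)$ and dilation at most $4L^2\Delta$.*
- **Failure:** *integer lengths $\ell_e\ge1$ with $\sum_e(\ell_e-1)\le2\Delta a/\kappa$, and two sets of more than $a/\beta^2$ terminals each, at distance more than $2\Delta$ inside the cluster.*

*Proof.* Suppose each vertex of a set chooses $L$ independent uniform neighbors in that set. The result is w.h.p. a router. Indeed, degrees are at most $3L$ by a Chernoff bound. A set $X$ of at most half the vertices has fewer than $L|X|/4$ outgoing edges with probability at most $e^{-L|X|/16}$, and a union bound applies. If $a\le\beta^2$, we realize such a graph along the spanning tree and succeed.

Otherwise we play $L^2$ rounds of a game. Each terminal $u$ has a probability vector $p_u$, initially the point mass at $u$. These vectors are never stored. All terminals start active, and a round goes as follows.

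1. Each terminal draws a random sign, forming a vector $g$. By replaying the earlier matchings, each terminal $u$ learns $\langle g,p_u\rangle$.
2. By binary search over the tree, split the active terminals at the median of these numbers into equally many sources and sinks. At most one terminal is left over. Apply Lemma 9.
3. If more than $a/\beta^2$ sources are unmatched, declare failure. Otherwise average the vectors of each matched pair, and deactivate the at most $3a/\beta^2$ unmatched terminals.

Let $\bar p$ be the mean of the active vectors. Let $\Phi=\sum_{u\text{ active}}\|p_u-\bar p\|^2$, and set $\Phi=0$ after a failure. Consider a round that does not fail. Write $x_u=\langle g,p_u-\bar p\rangle$, and let $m$ be the median of these numbers. Let $\mathcal M$ and $\mathcal D$ be the matched and the deactivated terminals. The potential drops by at least
$$\sum_{u\in\mathcal D}\|p_u-\bar p\|^2+\frac12\sum_{uv\text{ matched}}\|p_u-p_v\|^2\ \ge\ \frac1{2L}\Big(2\sum_{u\in\mathcal D}x_u^2+\sum_{u\in\mathcal M}(x_u-m)^2\Big).$$
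The inequality holds w.h.p., because Hoeffding's bound gives $\langle g,z\rangle^2\le L\|z\|^2$ simultaneously for all differences $z=p_u-p_v$ and $z=p_u-\bar p$.

The $x_u$ sum to zero and $|\mathcal D|\le|\mathcal M|$. Therefore
$$\sum_{\mathcal M}(x_u-m)^2\ge\sum_{\mathcal M}x_u^2-\frac{(\sum_{\mathcal D}x_u)^2}{|\mathcal M|}\ge\sum_{\mathcal M}x_u^2-\sum_{\mathcal D}x_u^2.$$
So the drop is at least $\sum_u x_u^2/(2L)$. This also holds w.h.p. in a failing round, where the drop is $\Phi$. Since $\mathbb E\sum_u x_u^2=\Phi$, each round multiplies $\mathbb E\Phi$ by at most $1-1/(2L)$, up to a negligible term. After $L^2$ rounds, w.h.p. every active vector is within $n^{-c}$ of $\bar p$, for as large a constant $c$ as we need.

Now consider the random walk that goes through the matchings backward and then forward, crossing each available matching edge with probability $1/2$. It moves from $u$ to $v$ with probability $\langle p_u,p_v\rangle$. For active $u$ and $v$, this is $\|\bar p\|^2\ge1/a$ up to a negligible error. So a walk from an active terminal ends at an active terminal with probability at least $1/2$. Conditioned on that, its endpoint is uniform up to a negligible error.

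Each active terminal launches $4L$ walks and keeps the first $L$ that end at active terminals. This gives a router w.h.p. Every step is doubly stochastic, so w.h.p. each matching edge is crossed $O(L)$ times. The congestion and dilation bounds follow from Lemma 9. ∎

*Proof of Lemma 3.* We build one layer as follows. Partition $\Gamma$ by Fact B with unit lengths, and apply Lemma 10 in each cluster that has terminals.

- A successful cluster outputs its router, discards its other terminals, and stops.
- A failed cluster adds $(\ell_e-1)/h$ to each $y_e$. It partitions itself by Fact B with lengths $\ell$, and recurses on the parts with all their terminals.

After a failure, each part has diameter at most $2\Delta$, so it avoids one of the two distant sets. It therefore has at most a $1-\beta^{-2}$ fraction of the terminals. The recursion depth is thus at most $\beta^3$.

Build $L$ layers independently, adding up their weights and discarded sets. The total weight is at most $L\beta^3\cdot2\Delta|A|/(\kappa h)\le|A|/\beta$. The number of discarded terminals is at most $3L^3|A|/\beta^2\le|A|/\beta$. Successful clusters in one layer are disjoint, which gives item 2.

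For item 3, fix a terminal. Say a layer *protects* it if no partition splits its ball of radius $2h$, measured in the graph being partitioned with the lengths used there. By Fact B, a layer fails to protect it with probability at most $\beta^3\cdot2hL/\Delta\le1/2$. So w.h.p. some layer protects it.

A walk with at most $h$ edges and $y$-weight at most 1 has length at most $2h$ under every length function used. By induction, such a walk from the terminal stays in its cluster throughout a protecting layer. The router of the final cluster is the required home router. ∎

### 4.2 Proof of Theorem 2

We first shorten paths by a factor of about $H$.

**Lemma 11.** *Let $\Gamma$ have at most $n$ vertices and $n^3$ edges. In $H^{O(1)}$ rounds of $\Gamma$, one can w.h.p. build an overlay $\Gamma'$ on its vertices with at most $L^3$ times as many edges, congestion at most $\beta^{11}$ and dilation at most $H\beta^5$. Every fixed $(c,t)$-routable demand in $\Gamma$ is w.h.p. $(\beta c,\ \beta^{O(1)}\lceil t/H\rceil)$-routable in $\Gamma'$.*

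*Proof.* Let $E_0$ be the set of all edges. Given $E_i$, place one terminal at an endpoint of each of its edges. Apply Lemma 3 in $\Gamma$ with $h=H$, obtaining weights $y^i$. Put an edge $e$ of $\Gamma$ in $E_{i+1}$ if its terminal was discarded, and otherwise independently with probability $\min(1,Ly^i_e)$.

The expected size shrinks by a factor of at least $\beta/(2L)$ at each level. So w.h.p. $E_I$ is empty for a fixed $I=O(\sqrt{\log n})$. Let $\Gamma'$ consist of $\Gamma$ and the edges of all routers, with terminals identified with their hosts. Every level is embedded directly in $\Gamma$, so the bounds on size, congestion and dilation follow.

Fix a routing of the demand on polynomially many paths, and cut each path into pieces of at most $H$ edges. W.h.p., for every $i$, every subpath of $y^i$-weight above 1 contains an edge of $E_{i+1}$.

We describe how to reroute, at level $i$, a subpath of a piece that avoids $E_{i+1}$. If it also avoids $E_i$, pass to level $i-1$. Otherwise let $e$ and $e'$ be its first and last edges in $E_i$. Their terminals lie on the subpath and are undiscarded, and the subpath has $y^i$-weight at most 1. So the two terminals share a router. If $e\ne e'$, replace the stretch between the terminals by a route through that router.

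The prefix before $e$ and the suffix after $e'$ avoid $E_i$, and we reroute them at level $i-1$. A subpath that avoids $E_0$ is empty, so the recursion ends.

Starting at level $I-1$, each piece becomes at most $2^I$ router routes and $2^{I+1}$ original edges. A terminal is an endpoint of at most $2c$ rerouted flow, because that flow used the terminal's edge. Since $2^I=\beta^{O(1)}$, Fact C gives both bounds. ∎

*Proof of Theorem 2.* Start with $G$ and apply Lemma 11 to the current overlay $m=\lceil\log_HT\rceil$ times, with fresh coins each time. Here $m=O(\log^{1/4}n)$, so $\beta^m=H^{O(1)}$.

Every overlay obtained has at most $n^2L^{3m}\le n^3$ edges. In $G$, it has congestion at most $\beta^{11m}=H^{O(1)}$ and dilation at most $(H\beta^5)^m\le T\cdot H^{O(1)}$. By Fact A, the whole construction takes $T\cdot H^{O(1)}$ rounds.

The congestion of a fixed demand grows by a factor of at most $\beta^m$. Its hop bound follows the recurrence $t\mapsto\beta^{O(1)}(t/H+1)$, and ends at most $\beta^{O(m)}(T/H^m+m)=H^{O(1)}$. ∎

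## 5 Limitations of Arbitrary Testers

We now prove Theorem 4. Pair up the domain as $[d]\times\{\pm1\}$, where $d=\lfloor n/2\rfloor$, and set $P_z(v,\sigma)=(1+\sigma z_v)/n$. A leftover element keeps probability $1/n$.

Fix the coins of the protocol. Let $f\in\{0,1\}$ indicate acceptance, and let $F(z)=\mathbb E_{P_z}f$. Take $z=t\omega$, with $\omega$ uniform in $[-1,1]^d$ and $0\le t\le1/2$. For a sample $X_i=(v,\sigma)$, define
$$V_i=v,\qquad \zeta_i=\sqrt{\frac{1-\omega_v^2}{2}}\cdot\frac{\sigma}{1+\sigma z_v},\qquad \xi_i=\zeta_i\,e_{V_i}.$$
The leftover element gets its own coordinate and $\zeta_i=0$. Given $V_i$, the variable $\zeta_i$ is centered and lies in an interval of length at most 2. In particular $\operatorname{Cov}\xi_i\preceq(2/n)I$.

Put $W_{ij}=\mathbb E_{P_z}[f\langle\xi_i,\xi_j\rangle]$ for $i\ne j$, and $W_{ii}=0$. Integration by parts in each $\omega_v$ gives
$$\frac{d}{dt}\mathbb E_\omega F(t\omega)=t\,\mathbb E_\omega\sum_v\frac{1-\omega_v^2}{2}\,\partial_v^2F(t\omega)=t\,\mathbb E_\omega\sum_{i,j}W_{ij}.\tag{3}$$

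We will bound $\|W\|_*=\max_{a,b\in[-1,1]^N}\sum_{i,j}a_ib_jW_{ij}$ for every fixed $t$ and $\omega$. Fix maximizing $a$ and $b$. For disjoint sets $A$ and $B$ of samples, write $x_A=\sum_{i\in A}a_i\xi_i$ and $x_B=\sum_{j\in B}b_j\xi_j$.

### 5.1 A Two-Party Inequality

**Lemma 12.** *Let $A$ and $B$ be disjoint sets of at most $pn$ samples each, where $1/n\le p\le1$. Suppose $X_A$ and $X_B$ are independent given a random variable $R$. Suppose also that $I(X_A;R)$ and $I(X_B;R)$ are at most $h$, where $h\ge1$. Then $\mu=\mathbb E[x_B\mid R]$ satisfies*
$$\mathbb E\langle x_A,\mu\rangle^2=O(Lhp).$$

*Proof.* Let $x$ be either $x_A$ or $x_B$, with covariance $\Sigma\preceq2pI$. We first show that
$$\mathbb E\|\mu\|^2=O(Lh),\qquad \mathbb E\langle xx^\top-\Sigma,M\rangle\le p\,\mathbb E\|M\|_F^2+O(Lh)\tag{4}$$
for every symmetric matrix $M=M(R)$ of operator norm at most 1.

Let $\mathcal E$ be the event that no coordinate receives more than $L$ samples of the set. It fails with probability at most $n2^{-L}$, so its complement contributes negligibly to (4). We use the Donsker–Varadhan inequality in this form: if $\mathbb Ee^{\varphi(X,r)}\le2$ for each fixed $r$, then $\mathbb E\varphi(X,R)\le h+\ln2$.

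By Hoeffding's lemma, this applies to $\varphi=\mathbf 1_{\mathcal E}\,(\langle x_B,\mu\rangle-\|\mu\|^2/2)/L$. Since $\mathbb E\langle x_B,\mu\rangle=\mathbb E\|\mu\|^2$, the first bound follows.

For the second bound, fix $M$ and condition on values $V_i$ that satisfy $\mathcal E$. Then $x^\top Mx$ is a quadratic form in the $\zeta_i$. Its matrix has operator norm at most $L$ and squared Frobenius norm at most $L\sum_i(M^2)_{V_iV_i}$. Its mean is $\sum_i m_i(V_i)$, where $|m_i(v)|\le|M_{vv}|$.

The Hanson–Wright inequality [RV13] bounds the centered log-moment generating function of such a form, with matrix $M'$, by $C\lambda^2\|M'\|_F^2$ for $|\lambda|\le1/(C\|M'\|)$. So for $0<\lambda\le1/(C'L)$, with $C'$ a large constant,
$$\mathbb E\big[\mathbf 1_{\mathcal E}e^{\lambda x^\top Mx}\big]\le\prod_i\mathbb E\,e^{\lambda m_i(V_i)+C\lambda^2L(M^2)_{V_iV_i}}\le e^{\lambda\langle\Sigma,M\rangle+C'\lambda^2Lp\|M\|_F^2}.$$
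The last step uses $e^u\le1+u+u^2$ for $|u|\le1$, and $\Pr[V_i=v]\le2/n$. Take $\lambda=1/(C'L)$ and $\varphi=\lambda\mathbf 1_{\mathcal E}(\langle xx^\top-\Sigma,M\rangle-p\|M\|_F^2)$. This proves (4).

Now put $Q=\Sigma_B-\operatorname{Cov}(x_B\mid R)$. Then $Q\preceq2pI$ and $\mathbb EQ=\mathbb E\mu\mu^\top$. Compute $\mathbb E\langle x_A,x_B\rangle^2$ twice, once by independence and once by conditional independence. Comparing the results gives
$$\mathbb E\langle x_A,\mu\rangle^2=\mathbb E\,x_A^\top Qx_A.$$

Let $M$ be $Q/(2p)$ with all eigenvalues below $-1$ raised to $-1$, and let $\Psi=\langle Q,M\rangle/(2p)$. Comparing eigenvalues shows that $\|M\|_F^2\le\Psi$. It also shows that $M-Q/(2p)$ is positive semidefinite with trace at most $\Psi$.

Apply (4) to $x_B$ and $-M$:
$$2p\,\mathbb E\Psi-\mathbb E\|\mu\|^2\le\mathbb E\langle Q-\mu\mu^\top,M\rangle\le p\,\mathbb E\Psi+O(Lh).$$
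Hence $p\,\mathbb E\Psi=O(Lh)$. It follows that $\mathbb E\langle\Sigma_A,M\rangle\le\mathbb E\|\mu\|^2+2p\,\mathbb E\Psi=O(Lh)$.

Finally, applying (4) to $x_A$ and $M$ gives $\mathbb E\,x_A^\top Qx_A\le2p\,\mathbb E\,x_A^\top Mx_A=O(Lhp)$. ∎

### 5.2 Distant Sets of Samples

**Lemma 13.** *Give the links lengths $\ell_e\ge1$. Let $\mathcal B$ be a family of sample sets such that holders of different sets are more than $6T$ apart. For each $B\in\mathcal B$, let $A_B$ be a union of other members of $\mathcal B$. Suppose $|A_B|+|B|\le pn$ whenever $A_B\ne\emptyset$, where $1/n\le p\le1$. Then*
$$\Big|\sum_B\mathbb E\,f\langle x_{A_B},x_B\rangle\Big|\le O(L)\sqrt{p\Big(1+\sum_e(\ell_e-1)\Big)}.$$

*Proof.* Write $(u,r)$ for the state of node $u$ after round $r$. For $\rho\in[0,T]$, define two cones of states:
$$F_B=\{(u,r):\mathrm{dist}(u,B)\le\rho+r\}\ \subseteq\ K_B=\{(u,r):\mathrm{dist}(u,B)\le\rho+2T-r\}.$$
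The cones $K_B$ are disjoint. Let $O_B$ list the messages leaving $F_B$, together with the output bit if it is produced in $F_B$. Let $I_B$ list the messages entering $K_B$. Let $h_B$ be the total number of entries in these two lists.

For uniform $\rho$, a message on link $e$ belongs to some $O_B$ with probability at most $(\ell_e-1)/T$. The same holds for the $I_B$. Each link carries $2T$ messages, so we can fix $\rho$ with
$$\sum_Bh_B\le1+4\sum_e(\ell_e-1).$$

Call each $B$ *hidden* with probability $1/2$, independently. Keep only the terms of hidden sets $B$, and delete the hidden sets from each $A_B$. In expectation this multiplies the sum by $1/4$. It therefore suffices to bound the sum after any such restriction.

Let $\mathcal F$ consist of all unhidden samples and the lists $O_B$ of hidden sets. By induction on rounds, $\mathcal F$ determines every state outside the hidden cones $F_B$. It thus determines $f$, all messages entering these cones, and the states of nodes as they join them.

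Let $R_B$ be the set of values of $X_B$ that produce $O_B$ when $F_B$ is simulated with these data. A choice of the hidden samples is consistent with $\mathcal F$ exactly when each $X_B$ lies in $R_B$. So given $\mathcal F$, the $X_B$ are independent, and each has its prior law conditioned on $R_B$. In particular, $X_B$ and $X_{A_B}$ are independent given $R_B$.

The same induction inside $K_B\setminus F_B$ shows that $R_B$ is a function of $O_B$, $I_B$ and the unhidden samples within distance $3T$ of $B$. Those samples are independent of $X_B$ and of $X_{A_B}$. Hence $I(X_B;R_B)$ and $I(X_{A_B};R_B)$ are at most $Lh_B$.

Put $g_B=\mathbb E[\langle x_{A_B},x_B\rangle\mid\mathcal F]$. If $h_B=0$ then $g_B=0$. Otherwise Lemma 12 gives $\mathbb Eg_B^2=O(L^2h_Bp)$. For hidden $B\ne B'$, conditional independence gives
$$\mathbb E\,g_Bg_{B'}=\mathbb E\big[\langle x_{A_B},x_B\rangle\langle x_{A_{B'}},x_{B'}\rangle\big]=0,$$
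since $x_B$ is centered and independent of the other three vectors. By Cauchy–Schwarz, $|\mathbb E f\sum_Bg_B|\le(\sum_B\mathbb Eg_B^2)^{1/2}$. ∎

### 5.3 Proof of Theorem 4

Let $\Lambda\le N^2$ be the largest value of a $T$-plan. Linear programming duality gives $\alpha_i,y_e\ge0$ with $\sum_i\alpha_i+TL^6\sum_ey_e=\Lambda$, such that every gathering satisfies
$$|C_g|^2\le\alpha(C_g)+\sum_ey_e\,\mathrm{load}_g(e).\tag{5}$$
Singleton gatherings show that $\alpha_i\ge1$. Put $Y=T\sum_ey_e\le\Lambda/L^6$, and let $J\ge0$ be the least integer with $2^J\ge Y$. Then $J\le L/60$.

**A random hierarchy.** For each $j<J$, partition $G$ by Fact B with $\Delta=TL^2$ and lengths $\ell^j_e=1+\Delta y_e/2^j$. At level $J$, use a single part. A sample is *good* if, at every level $j<J$, the $\ell^j$-ball of radius $6T$ around its holder is unsplit. Each sample is good with probability at least $9/10$.

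A *level-$j$ cell* is a maximal set of good samples that share a part at each of the levels $j,\dots,J$. Lengths do not increase with the level. So for $j<J$, different level-$j$ cells are more than $6T$ apart under $\ell^j$.

The samples of a level-$j$ cell $C$ have paths to a common node with at most $\Delta$ links and $y$-weight at most $2^j$. For $j=J$, use a BFS tree. By (5),
$$|C|^2\le\alpha(C)+2^j|C|.$$

**Pairs in dense cells.** Call $C$ *dense* if $j=0$ or $|C|\ge2^{j+1}$. In either case $|C|^2\le2\alpha(C)$. Maximal dense cells are disjoint, so at most $2\Lambda$ ordered pairs lie in a common dense cell. The variables $\langle\xi_i,\xi_{i'}\rangle$ are orthogonal for distinct unordered pairs, and have second moment at most $2/n$. By Cauchy–Schwarz, these pairs contribute $O(\sqrt{\Lambda/n})$ to $\|W\|_*$.

**Other good pairs.** Any other good pair first shares a cell at some level $j+1$, and that cell lies in no dense cell. In particular, it has fewer than $2^{j+2}$ samples.

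Apply Lemma 13 to the level-$j$ cells with $p=\min(1,2^{j+2}/n)$. Take $A_B$ to be the rest of the parent cell of $B$ if that parent lies in no dense cell, and empty otherwise. Since $2^j<Y$, level $j$ contributes at most
$$O(L)\sqrt{\frac{2^{j+2}}n\Big(1+\frac{L^2Y}{2^j}\Big)}=O\big(L^2\sqrt{Y/n}\big).$$
The sum over all levels is $O(L^3\sqrt{Y/n})=O(\sqrt{\Lambda/n})$.

**Samples that are not good.** Let $\chi_i$ indicate that sample $i$ is not good. For every outcome of the partitions, we have shown that
$$\sum_{i,j}a_ib_jW_{ij}(1-\chi_i)(1-\chi_j)\le O(\sqrt{\Lambda/n}).$$
Take expectations and expand. Each of the two terms linear in $\chi$ is at most $\|W\|_*/10$ in absolute value.

The numbers $\mathbb E\chi_i\chi_j$ are inner products of vectors of squared norm at most $1/10$. Grothendieck's inequality, whose constant is below 2, bounds the remaining term by $\|W\|_*/5$. Therefore $\|W\|_*=O(\sqrt{\Lambda/n})$.

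**Conclusion.** Integrate (3) up to $t=15\epsilon\le1/2$, and average over the coins. The acceptance probability changes by $O(\epsilon^2\sqrt{\Lambda/n})$.

On the other hand, $\Pr[\sum_v|\omega_v|<d/10]\le(d/10)^d/d!\le1/10$. Outside this event $P_{15\epsilon\omega}$ is $\epsilon$-far from uniform, because $2d/n\ge2/3$. So a tester's acceptance probability must change by at least $3/4-1/4-1/10$. This gives $\Lambda=\Omega(n/\epsilon^4)$. ∎

### 5.4 Discussion

For at most $n$ nodes and samples, knowing the topology and encoding messages arbitrarily save at most a factor $n^{o(1)}$ in $T+D$. This comparison allows a constant-factor change in $\epsilon$ or in the number of samples.

Three questions remain. We do not know whether the overhead can be made polylogarithmic. We do not compete with protocols that are much faster than the diameter. We also do not treat $N>n$, where a link can carry counts more cheaply than individual samples. With one sample per node, [FMO18] already gives $O(D+\epsilon^{-4})$ rounds in that range, so what is left there is the case of polynomially small $\epsilon$.
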